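# The Exact Radius of Unidentifiability in Matrix Completion under General Structural Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well $n$ random entries pin down a $d_1\times d_2$ matrix whose structure is induced by an arbitrary norm. Consider the matrices with unit Frobenius norm, spikiness at most $\alpha$, and a descent cone of Gaussian width at most $w$. In the worst case over norms and targets, the largest squared distance from the target to such a matrix with the same observed entries is
$$(1+o(1))\,\frac{\alpha^2w^2}{n}\,\ln\ln\frac{d_1d_2}{n}.$$
Both the double logarithm and the leading constant are exact. The lower bound is attained by a polyhedral norm. The upper bound rests on a result of independent interest: under any norm, these matrices lie near about $\epsilon^{-w^2/2}$ low-dimensional subspaces at resolution $\epsilon$.

## 1 Introduction

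A structured matrix can be recovered from about $w^2$ Gaussian measurements, where $w$ is the Gaussian width of the descent cone of a regularizing norm (Chandrasekaran et al., 2012). Matrix completion observes single entries instead. Even without noise, a bound on spikiness then determines the target only up to some radius (Negahban and Wainwright, 2012).

Gunasekar, Banerjee and Ghosh (2016), henceforth GBG, asked what localized measurements cost under an arbitrary norm. They state a sample complexity of order $w^2\log d$, where $d=d_1+d_2$. Their bound on the squared error contains the term
$$\alpha^2\sqrt{w^2\log d/n},\tag{1}$$
which their Remark 3 attributes to unidentifiability. They leave lower bounds open.

In this paper we compute the radius of unidentifiability. We compare the target with every matrix that satisfies the same hypotheses, and ask how far away such a matrix can be while matching all the observations. The square root in (1) disappears, and $\log d$ is replaced by a double logarithm that cannot be removed.

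The answer has a simple heuristic, which the proofs make precise. At relative resolution $e^{-t}$, a competitor has $w^2t/2$ nats with which to adapt to the sample. Concealing one observed entry at that resolution costs $2t$ nats. Resolutions matter until $t$ is of order $\ln(d_1d_2/n)$, so the competitor can conceal
$$\int\frac{w^2/2}{2t}\,dt\approx\frac{w^2}{4}\ln\ln\frac{d_1d_2}{n}$$
entries. Each one hides up to $4\alpha^2/n$ of squared distance.

Our contributions are as follows.

- Theorem 1a proves restricted strong convexity over the model class of any norm, with the optimal additive tolerance.
- Theorem 1b constructs a norm and a target for which this tolerance is attained.
- Theorem 2, an intermediate result, covers the matrices of small width by subspaces, with an optimal exponent.

**Notations and Preliminaries**

We identify $\mathbb R^{d_1\times d_2}$ with $\mathbb R^N$, $N=d_1d_2$, with standard basis $(e_i)$ and Frobenius norm $\|\cdot\|$. For a set of positions $J$, $\mathbf 1_J$ is its indicator and $x_J$ is the restriction of $x$ to it. The entrywise product is $\odot$, and $P_V$ is the projection onto $V$. The vector $g$ is standard Gaussian, with law $\mu$. The polar of a cone $T$ is $T^\circ$. Constants $C$ are universal, and constants $C_\gamma$ depend only on $\gamma$. Standard facts (F1)–(F6) are stated in Appendix C.

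**Definition 1 (Width at a Matrix).** For a norm $\mathcal R$ and $x\ne0$, let $T_x$ be the closed cone generated by $\{\Delta:\mathcal R(x+\Delta)\le\mathcal R(x)\}$. Put
$$w_{\mathcal R}(x)=\mathbb E\sup_{\Delta\in T_x,\ \|\Delta\|=1}\langle g,\Delta\rangle .$$

## 2 Structured Matrix Completion

**Uniform Sampling.** The list $\Omega$ consists of $n$ independent uniform positions, and $P_\Omega(x)\in\mathbb R^n$ lists the entries of $x$ at these positions.

**Structural Constraints and Spikiness.** Put $a=\alpha/\sqrt N$. The hypotheses of GBG on the target $\Theta^*$ say that it belongs to
$$\mathcal M=\{\Theta:\ \|\Theta\|=1,\ \|\Theta\|_\infty\le a,\ w_{\mathcal R}(\Theta)\le w\}.$$

**Definition 2 (Radius of Unidentifiability).**
$$\operatorname{rad}(\Theta^*,\Omega)=\sup\{\|\Theta-\Theta^*\|:\ \Theta\in\mathcal M,\ P_\Omega(\Theta)=P_\Omega(\Theta^*)\}.$$

### 2.1 Special Cases

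**Example 1 (Low Rank).** For the nuclear norm, a matrix of rank $r$ has $w_{\mathcal R}^2\le3rd$ (Chandrasekaran et al., 2012). So $\mathcal M$ contains every normalized non-spiky matrix of rank at most $w^2/(3d)$.

**Example 2 (Competitors Must Be Structured).** Let every entry of $\Theta^*$ equal $N^{-1/2}$, and let $\mathcal R$ have unit ball $\operatorname{conv}\{\pm\Theta^*,\pm e_i\}$. Lemma 5 below, with $Z=\Theta^*$, gives $w_{\mathcal R}(\Theta^*)\le C\sqrt{\ln N}$. Filling the unobserved entries with zeros gives a matrix with $\mathcal R\le n/\sqrt N$. Since $\|\cdot\|\le\mathcal R$, noiseless norm minimization has error $1-o(1)$ whenever $n=o(\sqrt N)$.

Thus Theorem 1a of GBG does not hold for every norm as stated, and we use none of their bounds. Their proof applies a chaining theorem for compact groups to sets that are not groups.

### 2.2 Structured Matrix Estimator

Example 2 suggests giving the constrained norm minimizer all the hypotheses on the target. For observations $y\in\mathbb R^n$, let
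$$\widehat\Theta\in\operatorname*{argmin}_{\Theta\in\mathcal M}\ \mathcal R(\Theta)\quad\text{s.t.}\quad\|P_\Omega(\Theta)-y\|\le\lambda.\tag{2}$$

## 3 Main Results

Define
$$\Lambda=\ln\ln(N/n),\qquad \tau=\frac{\alpha^2w^2\Lambda}{n},\qquad\delta=w^2+1.$$
Theorems 1a and 1b assume
$$w^2\ge\ln N,\qquad\alpha\ge2,\qquad\tau\le1.$$
The symbol $o(1)$ refers to $N/n\to\infty$, uniformly in all other parameters and in the norm. In this limit $N$, $w$ and $n$ all tend to infinity.

**Theorem 1a (Upper Bound).** *For every norm $\mathcal R$ and every $\Theta^*\in\mathcal M$, with probability $1-o(1)$,*
$$\frac Nn\|P_\Omega(\Theta-\Theta^*)\|^2\ge(1-o(1))\|\Theta-\Theta^*\|^2-(1+o(1))\tau\qquad\text{for all }\Theta\in\mathcal M.\tag{3}$$
*In particular, $\operatorname{rad}^2(\Theta^*,\Omega)\le(1+o(1))\tau$.*

**Theorem 1b (Lower Bound).** *There are a polyhedral norm $\mathcal R$ and a target $\Theta^*\in\mathcal M$ such that, with probability $1-o(1)$,*
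$$\operatorname{rad}^2(\Theta^*,\Omega)\ge(1-o(1))\tau.$$
*On the same event, every solution of (2) with $y=P_\Omega(\Theta^*)$ and $\lambda=0$ satisfies $\|\widehat\Theta-\Theta^*\|^2\ge(1-o(1))\tau$.*

**Remarks:**

1. Fix $\alpha$ and $\varepsilon\in(0,1)$, and let $N/w^2\to\infty$. The worst-case number of random entries needed for squared radius $\varepsilon$ is $(1+o(1))\,\alpha^2\varepsilon^{-1}w^2\ln\ln(N/w^2)$.
2. If $\Theta^*$ is feasible in (2), then (3) gives every feasible point squared error at most $(1+o(1))(4N\lambda^2/n+\tau)$. For noise level $\xi$, GBG take $\lambda=2\xi\sqrt n$. The first term then has the order of their noise term, and $\tau$ replaces (1).
3. The construction is deterministic. The conclusions of Theorem 1b also hold for *every* set of at most $(\frac14-o(1))w^2\Lambda$ positions, including adaptively chosen ones.

### 3.1 Covering by Subspaces

**Theorem 2 (Subspace Covering).** *Let $0<\gamma\le1/20$, $w^2\ge\max(\ln N,C_\gamma)$, $t_0\ge C_\gamma$ and $t_s=(1+\gamma)^st_0$. Let $\mathcal R$ be any norm. Let $F$ be a set of unit vectors with $w_{\mathcal R}\le w$ and $\ln|F|\le N^2$, all within distance $\rho\in[1/N,4]$ of a point $\Theta^*$. Then each $x\in F$ can be assigned subspaces $\Theta^*\in V_0(x)\subseteq V_1(x)\subseteq\cdots$ so that, for every $s\geq 0$:*

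*(a) $\dim V_s(x)\le\delta t_s^2$;*

*(b) $\operatorname{dist}(x,V_s(x))\le\rho_s:=\rho\,t_se^{-t_s}$;*

*(c) the chain $(V_0(x),\dots,V_s(x))$ takes at most $\exp((\frac12+\gamma)\delta t_s)$ values as $x$ ranges over $F$.*

The constant $\frac12$ is optimal. A smaller one would improve Theorem 1a and contradict Theorem 1b.

## 4 Discussions and Related Work

**Sample Complexity:** A finite subset of $\mathcal M$ lies in $x+T_x$, where $x$ is its member of largest norm $\mathcal R$. Hence $\mathcal M$ has Gaussian width at most $2\sqrt\delta$. By the $M^*$ bound (Vershynin, 2015), $O(w^2)$ Gaussian measurements reduce the radius to any given constant. For identifiability, the cost of localized measurements is therefore a factor of order $\ln\ln(N/w^2)$.

**Error Bounds:** Theorem 1b concerns identifiability and the estimator (2). It is not a minimax lower bound for a fixed target. For fixed $\alpha$, least squares over a coarse net of $\mathcal M$ reaches constant accuracy from $O(w^2)$ entries, although the data do not exclude distant members of $\mathcal M$. We make no claim that (2) is tractable, and our $o(1)$ terms decay slowly.

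**Related Work and Future Directions:** For rank $r$, the results of Negahban and Wainwright (2012) give a squared radius of $O(\alpha^2rd\log d/n)$. The closest negative results are those of Fu et al. (2026) and Zhao (2026). They show that Gaussian width does not control restricted eigenvalues under a small-ball condition, and Example 2 is in the same spirit. Their witnesses are directions in a single cone. Ours must have small width themselves, and Theorem 1a shows that this limits the loss to a double logarithm.

Theorem 2 is a quantitative relative of the second-order rectifiability of singular sets (Alberti, 1994; Menne and Santilli, 2017). The proofs borrow several ideas:

- discretizing the sum of a point and a normal vector (Dudley, 1974; Bronshtein and Ivanov, 1975);
- finding a large symmetric subset around a barycenter (Milman and Pajor, 2000);
- reading the dimension of a face as a divergence (Meyer and Woodroofe, 2000);
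- PAC-Bayesian Gaussian shifts (as in Oliveira, 2016);
- storing a function's identity in its low-order digits (Bartlett et al., 1996).

Our extremal norm is not designed to be invariant under row and column permutations. We do not determine the sharp constant under that symmetry.

## 5 Proofs

The lemmas are proved in the appendix. Fix $\gamma\in(0,1/20]$ and take $N/n$ large in terms of $\gamma$. We prove Theorems 1a and 1b with relative error $O(\gamma)+o(1)$. Letting $\gamma\to0$ slowly gives the stated forms.

### 5.1 Proof of Theorem 1a

Extend $\Omega$ to an infinite independent sequence, and let $n'$ be an independent Poisson variable with mean $n-n^{2/3}$. Let $\Omega'$ be the set of distinct positions among the first $n'$ draws. It contains each position independently with probability $q=(1-o(1))n/N$. With probability $1-o(1)$ we have $n'\le n$, and then $\|P_\Omega(\Delta)\|\ge\|\Delta_{\Omega'}\|$ for all $\Delta$.

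Take an $N^{-2}$-net $F\subseteq\mathcal M$ with $\ln|F|\le N\ln(3N^2)\le N^2$. Passing to the net changes $\|\Delta\|^2$ and $\frac Nn\|\Delta_{\Omega'}\|^2$ by $o(\tau)$. It therefore suffices to consider $\Delta=x-\Theta^*$ with $x\in F$.

Fix $\rho\le4$ with $\rho^2\in\{\tau,2\tau,4\tau,\dots\}$. There are $O(\ln N)$ such values. Put
$$m=q\rho^2/a^2\ge(1-o(1))\delta\Lambda,\qquad t_0=(m/\delta)^{1/3}\to\infty.$$
Apply Theorem 2 to $F_\rho=\{x\in F:\|x-\Theta^*\|\le\rho\}$. For $x\in F_\rho$ define
$$h_0=P_{V_0(x)}\Delta,\qquad h_s=P_{V_s(x)}\Delta-P_{V_{s-1}(x)}\Delta\quad(s\ge1).$$
For $s\ge1$ we have $h_s\in V_s(x)$ and $\|h_s\|\le\rho_{s-1}$.

**Lemma 3 (Fine Increments).** *With probability at least $1-1/N$, every $x\in F_\rho$ has a set $J\subseteq\Omega'$ such that*
$$|J|\le(\tfrac14+C\gamma)\delta\Lambda,\qquad\|(\Delta-h_0)_{\Omega'\setminus J}\|^2=o(q\rho^2).$$

**Lemma 4 (Coarse Part).** *With probability at least $1-1/N$, every $x\in F_\rho$ satisfies*
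$$\sum_{i\in\Omega'}\min(h_{0,i}^2,4a^2)\ge q\|\Delta\|^2-o(q\rho^2).$$

Removing $J$ lowers the last sum by at most $4a^2|J|$. The triangle inequality on $\Omega'\setminus J$ then gives
$$\|\Delta_{\Omega'}\|^2\ge q\|\Delta\|^2-(1+C\gamma)a^2\delta\Lambda-o(q\rho^2).$$
With probability $1-o(1)$ this holds for all the values of $\rho$ at once. If $\|\Delta\|^2>\tau$, choose $\rho$ with $\|\Delta\|^2\le\rho^2\le2\|\Delta\|^2$ and multiply by $N/n$ to obtain (3). If $\|\Delta\|^2\le\tau$, then (3) is trivial. ∎

### 5.2 Proof of Theorem 1b

The competitors reverse the sign of the target on a region $I$, except on small blocks that contain the observed positions. Small changes of amplitude record which blocks were chosen. These changes separate the competitors enough to give each one a narrow descent cone.

#### 5.2.1 The Target

Put
$$k=\lfloor(1-\gamma)w^2\rfloor,\quad M=\lfloor(\tfrac14-3\gamma)w^2\Lambda N/n\rfloor,\quad b=(1-\gamma)a,\quad\varrho=b\sqrt M.$$
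Then $kN/n\le M\le N/16$ and $(1-C\gamma)\tau\le4\varrho^2\le1$.

Choose a set $I$ of $M$ positions. Split it into cells $I_1,\dots,I_k$ of size $\lfloor M/2k\rfloor$ and a remaining cell $I_0$. Let $U$ vanish on $I$ and be constant elsewhere, with $\|U\|^2=1-\varrho^2$. The target is
$$\Theta^*=U-b\mathbf 1_I.$$
It has unit norm and entries bounded by $a$.

#### 5.2.2 The Competitors

Let $t_s=(1+\gamma)^s\Lambda$, and let $S$ be the last index with $t_S\le\frac12\ln(N/n)$. Put $\kappa=\lfloor(\frac14-2\gamma)\gamma k\rfloor$. Since $S\ge(1-o(1))\Lambda/\gamma$,
$$\kappa S\ge(\tfrac14-\tfrac52\gamma)w^2\Lambda.\tag{4}$$

For $1\le s\le S$, partition $I$ into $\lfloor\kappa e^{2t_s}\rfloor\le M$ blocks whose sizes differ by at most one. Let $\mathcal B_s$ be the family of unions of $\kappa$ blocks. Its members have at most $4Me^{-2t_s}$ elements, and $\ln|\mathcal B_s|\le\kappa(2t_s+1)$. Any $\kappa$ positions of $I$ lie in some member.

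Put $\eta_s=e^{-(1/2-\gamma)t_s}$ and $p_s=\lfloor\eta_{s-1}/(4\eta_s)\rfloor$. Greedy selection gives a code in $\{0,\dots,p_s-1\}^k$ with Hamming distance at least $\gamma k$ and at least $2^{-k}p_s^{(1-\gamma)k}$ words. The logarithm of this number is at least
$$k\big((\tfrac12-2\gamma)\gamma t_s-C\big)\ge\ln|\mathcal B_s|.$$
Fix an injection $c_s$ of $\mathcal B_s$ into the code.

For $u=(B_1,\dots,B_S)\in\prod_s\mathcal B_s$, put $B(u)=\bigcup_sB_s$, so that $|B(u)|=o(M)$. Define
$$\sigma_\ell(u)=\sum_{s=1}^S\eta_s\,c_s(B_s)_\ell\quad(1\le\ell\le k),$$
$$H_u=b\sum_{\ell=0}^k(2+\sigma_\ell(u))\mathbf 1_{I_\ell},\qquad\Theta_u=\Theta^*+H_u\odot\mathbf 1_{I\setminus B(u)},$$
where $\sigma_0(u)$ is chosen below.

For every $s\ge0$ we have $\sum_{j>s}p_j\eta_j\le\eta_s/2$. In particular $0\le\sigma_\ell(u)\le\eta_0/2=o(1)$ for $\ell\geq1$. The entries of $\Theta_u$ are $-b$ on $B(u)$ and $b(1+\sigma_\ell(u))$ on $I_\ell\setminus B(u)$. Since $|I_0\setminus B(u)|\ge M/3$, some $\sigma_0(u)=-o(1)$ makes $\|\Theta_u\|=1$. With this choice,
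$$\|\Theta_u\|_\infty\le a,\qquad\|\Theta_u-\Theta^*\|^2=(4+o(1))\varrho^2\ge(1-C\gamma)\tau.\tag{5}$$

Suppose $u$ and $v$ first differ at level $s$. Then $|\sigma_\ell(u)-\sigma_\ell(v)|\ge\eta_s/2$ on at least $\gamma k$ cells. These cells contain at least $\gamma M/4$ positions outside $B(u)\cup B(v)$, so
$$\|\Theta_u-\Theta_v\|^2\ge\gamma\varrho^2\eta_s^2/16.\tag{6}$$

#### 5.2.3 The Norm

Let the unit ball of $\mathcal R$ be the convex hull of the atoms
$$\pm\Theta_u,\qquad\pm(1-\varrho/2)\Theta^*,\qquad\pm e_i/N.$$

**Lemma 5.** *Let $\mathcal R$ be any norm whose unit ball is the convex hull of a finite set $\mathcal A$. Let $A_0\in\mathcal A$, and let $V\ni A_0$ be a subspace. Suppose $Z$ satisfies $\Gamma(A):=\langle Z,A_0-A\rangle>0$ for all $A\in\mathcal A\setminus\{A_0\}$. Then*
$$w_{\mathcal R}(A_0)\le\sqrt{\dim V}+\|Z\|\;\mathbb E\max_{A\ne A_0}\frac{|\langle g,P_{V^\perp}A\rangle|}{\Gamma(A)}.$$

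**Lemma 6.** *For the norm just constructed, $\Theta^*$ and all the $\Theta_u$ belong to $\mathcal M$.*

The number of draws in $I$ is binomial with mean $(\frac14-3\gamma-o(1))w^2\Lambda\to\infty$. By (4), it is at most $\kappa S$ with probability $1-o(1)$. In that case some $B(u)$ contains every observed position in $I$, so $P_\Omega(\Theta_u)=P_\Omega(\Theta^*)$. The bound on the radius follows from (5).

All atoms have Frobenius norm at most one, with equality only for the $\pm\Theta_v$. Hence $\mathcal R\ge1$ on the unit sphere, with equality exactly at these atoms. Every solution of (2) is therefore some $\pm\Theta_v$. Now use (5) and $\|\Theta_v+\Theta^*\|^2\ge4\|U\|^2\ge3$. ∎

### 5.3 Proof of Theorem 2

In the next two lemmas, $T$ is a closed convex cone with $\mathbb E\|P_Tg\|^2\le\delta$. By (F1), this holds for $T_x$ whenever $x\in F$.

**Lemma 7.** *For $0<\theta\le1$, $\ \mathbb P(\operatorname{dist}(g,T^\circ)\le\theta\sqrt\delta)\ge(\theta/3)^\delta$.*

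**Lemma 8.** *Let $t\ge2$ and $D=8\delta t$. There are $z\in T^\circ$ with $\|z\|\le\sqrt D$ and a set $L$ with $\mu(L)\ge e^{-D}$ such that*
$$|\langle u,\Delta\rangle|\le-\langle z,\Delta\rangle+e^{-t}\sqrt D\,\|\Delta\|\qquad\text{for all }u\in L,\ \Delta\in T.$$

**Lemma 9.** *Let $D\ge\delta\ge\ln N$, $\mu(L)\ge e^{-D}$ and $0<r\le1/4$. Let $Y$ be a set with $\ln|Y|\le N^2$ such that $\|y\|\le3$ and $|\langle u,y\rangle|\le r\sqrt\delta$ for all $y\in Y$, $u\in L$. Put $j=\lceil\log_2\log_2(1/r)\rceil$. Then there are at most $e^{Cj\delta}$ subspaces of dimension at most $20jD$ such that each $y\in Y$ is within $32r$ of one of them.*

**Step 1: Discretizing points and normals.** Apply Lemma 8 to $T_x$ with $t=t_s$, and call the results $D_s$, $z_s(x)$ and $L_s(x)$. Put
$$\nu(x)=\sum_{s\ge0}\frac{z_s(x)}{(s+2)^2\sqrt{D_s}},\qquad A(x)=\frac{x-\Theta^*}{\rho}+\nu(x)+T_x^\circ.$$
Let $\beta_{-1}=2$ and $\beta_s=e^{-t_s/2}$. We assign to each $x$ points $y_s$ with $\operatorname{dist}(y_s,A(x))\le\beta_s$. Since $\|\nu(x)\|\le1$, we may start from $y_{-1}=0$.

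Suppose $y_{s-1}$ is within $\beta_{s-1}$ of a point $p\in A(x)$. Note that $p+T_x^\circ\subseteq A(x)$. By Lemma 7 and (F2), the random point $y_{s-1}+\beta_{s-1}g/\sqrt\delta$ is within $\beta_s$ of $A(x)$ with probability at least
$$\Big(\frac{\beta_s}{3\beta_{s-1}}\Big)^{(1+\gamma)\delta}e^{-\delta/\gamma}.$$
By (F6), all $x$ that share $(y_0,\dots,y_{s-1})$ can be served by at most
$$\exp\big((1+\gamma)\delta\ln(\beta_{s-1}/\beta_s)+C\delta/\gamma\big)\tag{7}$$
choices of $y_s$.

**Step 2: Each group is nearly flat.** Fix $s$ and write $\epsilon=e^{-t_s}$. Let $x^+$ maximize $\mathcal R$ on $F$, and put $\phi=\mathcal R/\mathcal R(x^+)$. Group the members of $F$ by the path $(y_0,\dots,y_s)$ and the label $\lfloor\phi(x)/(\rho\epsilon)^2\rfloor$. The label takes at most $e^{C\delta+2t_s}$ values. Fix a member $\bar x$ of each group, and let $x$ be any member of the same group.

*Case 1: $\phi(\bar x)\ge2\rho\epsilon$.* The ratio $\zeta=\mathcal R(\bar x)/\mathcal R(x)$ satisfies $|\zeta-1|\le\rho\epsilon\le1/2$. Put $\Delta(x)=\Delta=(\zeta x-\bar x)/\rho$. Since $\mathcal R(\zeta x)=\mathcal R(\bar x)$, we have $\Delta\in T_{\bar x}$ and $-\Delta\in T_x$.

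Both $A(x)$ and $A(\bar x)$ are within $\sqrt\epsilon$ of $y_s$. So there are $v\in\nu(x)+T_x^\circ$ and $\bar v\in\nu(\bar x)+T_{\bar x}^\circ$ with $\|\Delta+v-\bar v\|\le2\sqrt\epsilon+\epsilon$. Squaring gives
$$\|\Delta\|^2+2\langle\Delta,v\rangle-2\langle\Delta,\bar v\rangle\le9\epsilon.$$
Here $\langle\Delta,v\rangle\ge0$ and
$$-\langle\Delta,\bar v\rangle\ge\frac{-\langle\Delta,z_s(\bar x)\rangle}{(s+2)^2\sqrt{D_s}}\ge0.$$
Thus $\|\Delta\|\le1$, and Lemma 8 gives
$$|\langle u,\Delta(x)\rangle|\le5(s+2)^2\epsilon\sqrt{D_s}\tag{8}$$
for all $u\in L_s(\bar x)$.

*Case 2: $\phi(\bar x)<2\rho\epsilon$.* The vector $v=(x-\bar x)/\rho$ has $\|v\|\le2$ and $\phi(v)\le5\epsilon$. Both vectors $\Delta_\pm=\pm v-5\epsilon x^+$ therefore lie in $T_{x^+}$. With $z=z_s(x^+)$,
$$-\langle z,\Delta_+\rangle\le-\langle z,\Delta_++\Delta_-\rangle\le10\epsilon\sqrt{D_s}.$$
Put $\Delta(x)=\Delta_+$. Its norm is at most $3$, so (8) holds for all $u\in L_s(x^+)$.

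**Step 3: Counting.** In each group, apply Lemma 9 to the vectors $\Delta(x)$ with $r=5(s+2)^2\sqrt{8t_s}\,\epsilon$. Add $\bar x$, $x^+$ and $\Theta^*$ to each resulting subspace. Each $x$ is then within $64\rho r$ of a subspace $W_s(x)$ of dimension at most $C\delta t_s\ln t_s$. There are at most $e^{C\delta\ln t_s}$ such subspaces per group.

Set $V_s(x)=W_0(x)+\dots+W_s(x)$. Since $s\le2\gamma^{-1}\ln t_s$, parts (a) and (b) hold for $t_0\ge C_\gamma$. The chain is determined by the points, labels and subspace choices at levels $0,\dots,s$. The first terms in (7) telescope, so the logarithm of the number of chains is at most
$$\frac{1+\gamma}{2}\delta t_s+C\gamma^{-2}\delta\ln^2t_s+\frac{4t_s}{\gamma}.$$
This is at most $(\frac12+\gamma)\delta t_s$ when $t_0,\delta\ge C_\gamma$. ∎

## A Appendix to Proof of Theorem 1

### A.1 Proof of Lemma 3

We use two inequalities. A Gaussian variable $X$ with mean $b\neq0$ and any variance satisfies
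$$\mathbb E\ln X^2\ge\ln b^2-4,\qquad\mathbb E\ln(1+X^2)\ge\tfrac12\ln(1+b^2).\tag{9}$$
Both are clear for zero variance. Otherwise, $X/b$ has density at most $1$ on $[-\frac12,\frac12]$, so
$$\mathbb E\ln(2X/b)^2\ge\int_{-1/2}^{1/2}\ln(4u^2)\,du=-2,$$
which gives the first. The second follows from $\mathbb P(|X|\ge|b|)\ge\frac12$.

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors. For $j\ge1$ and a chain $\mathbf V=(V_0,\dots,V_j)$ from Theorem 2, put
$$f(g_1,\dots,g_j)=\sum_{i\in\Omega'}\ln\Big(1+\sum_{s=1}^j\frac{(P_{V_s}g_s)_i^2}{q\,t_s^2}\Big),\qquad Z_{\mathbf V}=\mathbb E_ge^f.$$
Independence of the positions and Theorem 2(a) give
$$\mathbb E_{\Omega'}Z_{\mathbf V}\le\mathbb E_g\exp\Big(\sum_{s=1}^j\|P_{V_s}g_s\|^2/t_s^2\Big)\le e^{2\delta j}.$$
By Markov's inequality and Theorem 2(c), the bound $\ln Z_{\mathbf V}\le2\delta j+(\frac12+2\gamma)\delta t_j$ holds for all $j$ and all chains, except with probability $\sum_je^{-\gamma\delta t_j}\le1/N$. Assume that it holds.

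Fix $x$ and $j$, and use the chain of $x$. Shift each $g_s$ by $\sqrt\delta\,h_s/\rho_{s-1}$. The total squared shift is at most $\delta j$, so (F2) yields
$$\sum_{i\in\Omega'}\mathbb E\ln\Big(1+\sum_{s=1}^jX_{s,i}^2\Big)\le\ln Z_{\mathbf V}+\frac{\delta j}2\le(\tfrac12+3\gamma)\delta t_j.\tag{10}$$
Here $X_{s,i}$ is Gaussian. Using $q\rho^2=a^2\delta t_0^3$, its mean $b_{s,i}$ satisfies
$$b_{s,i}^2=\frac{\delta h_{s,i}^2}{q\,t_s^2\rho_{s-1}^2}\ge\Big(\frac{t_sh_{s,i}}a\Big)^2t_s^{-9}e^{2t_{s-1}}\ge\Big(\frac{t_sh_{s,i}}a\Big)^2e^{4+(2-3\gamma)t_s}.$$

Let $S\ge0$ be the first index with $t_S\ge\ln(N/n)$. Let $J$ consist of the $i\in\Omega'$ with $|h_{s,i}|\ge a/t_s$ for some $1\le s\le S$. Let $k_s$ count those for which $s$ is the first such level. By (10) and the first inequality in (9),
$$\sum_{s=1}^jk_st_s\le A\delta t_j\quad(1\le j\le S),\qquad A=\frac{1/2+3\gamma}{2-3\gamma}.$$
If $S=0$, then $J$ is empty. Otherwise $(S-1)\ln(1+\gamma)\le\Lambda$, and summation by parts gives
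$$|J|=\sum_sk_s\le A\delta\Big(1+(S-1)\frac{\gamma}{1+\gamma}\Big)\le A\delta(1+\Lambda).$$

For $i\in\Omega'\setminus J$, use (10), the second inequality in (9), and $\ln(1+u)\ge u/2$ on $[0,1]$. They give $\|(h_j)_{\Omega'\setminus J}\|^2\le4a^2\delta/t_j$ for $1\le j\le S$. Therefore
$$\|(\Delta-h_0)_{\Omega'\setminus J}\|\le\sum_{j=1}^S2a\sqrt{\delta/t_j}+\rho_S.$$
The sum is $o(a\sqrt m)=o(\sqrt q\,\rho)$. Finally, $\rho_S^2\le\rho^2(n/N)\,t_S^2e^{-t_S}=o(q\rho^2)$. ∎

### A.2 Proof of Lemma 4

The function $\psi(u)=\min(u^2,4a^2)$ is $4a$-Lipschitz. For each possible $V_0$, put
$$W=\sup_{h\in V_0,\ \|h\|\le\rho}\Big|\sum_i(\mathbf 1\{i\in\Omega'\}-q)\psi(h_i)\Big|.$$
Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$\mathbb EW\le Ca\rho\sqrt{q\dim V_0}\le Ca^2m\,t_0^{-1/2}.$$
The summands are bounded by $4a^2$, and their total variance is at most $4a^4m$. Apply (F5) with $u=2\delta t_0=2m/t_0^2$, and take a union bound over the at most $e^{\delta t_0}$ choices of $V_0$. With probability at least $1-1/N$, every $W$ is $o(a^2m)=o(q\rho^2)$.

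Now $\sum_i\psi(h_{0,i})$ is the squared norm of $h_0$ clipped to $[-2a,2a]$. Clipping is a contraction that fixes $\Delta$, and $\|h_0-\Delta\|\le\rho_0=o(\rho)$. Hence $\sum_i\psi(h_{0,i})\ge\|\Delta\|^2-o(\rho^2)$. ∎

### A.3 Proof of Lemma 5

The atom $A_0$ is a vertex of the unit ball. A unit vector in its descent cone has the form $\Delta=\sum_{A\neq A_0}\lambda_A(A-A_0)$ with $\lambda_A\ge0$. Then $\sum_A\lambda_A\Gamma(A)=-\langle Z,\Delta\rangle\le\|Z\|$, and
$$\langle g,\Delta\rangle\le\|P_Vg\|+\sum_A\lambda_A\langle g,P_{V^\perp}A\rangle.$$
Take the supremum over $\Delta$ and then the expectation. ∎

### A.4 Proof of Lemma 6

Allow the index $v=*$, with $\Theta_*=\Theta^*$ and all its sets $B_s$ empty. Fix $v$. Width is invariant under positive scaling, so we apply Lemma 5 at the atom $A_0$ that is a positive multiple of $\Theta_v$. Take
$$V=\operatorname{span}\{\Theta^*,\ \mathbf 1_{I_\ell\setminus B(v)}:0\le\ell\le k\},\qquad Z=\frac{\Theta_v-U}{\varrho}+\frac U{\|U\|^2}.$$
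Then $\dim V\le k+2$ and $\|Z\|\le2$.

*The denominators.* For every $u$, including $*$, the matrix $\Theta_u-U$ is supported on $I$ and has norm $\varrho\le\frac12$. Hence
$$\langle Z,\Theta_u\rangle=1+\varrho-\frac{\|\Theta_u-\Theta_v\|^2}{2\varrho}\ge1-\varrho.$$
In particular $\langle Z,A_0\rangle\ge1$. We obtain the following bounds.

- For the negative multiples of the $\Theta_u$ and for the coordinate atoms, $\Gamma\ge\frac12$.
- Between the atoms $(1-\varrho/2)\Theta^*$ and $\Theta_u$, in either direction, $\Gamma\ge\varrho$ by (5).
- If $u,v\ne*$ first differ at level $s$, then $\Gamma(\Theta_u)\ge\gamma\varrho\eta_s^2/32$ by (6).

Assign level $s$ to the atoms in the last case, and level $1$ to all other atoms $\pm\Theta_u\ne A_0$ with $u\neq *$. Every atom of level $s$ has $\Gamma\ge\gamma\varrho\eta_s^2/32$.

*The numerators.* The multiples of $\Theta^*$ lie in $V$. The coordinate atoms contribute at most $2\mathbb E\|g\|/N=o(1)$ to the expected maximum. For the rest, put $B'_j(u)=B_j\setminus\bigcup_{i<j}B_i$. An atom $\pm\Theta_u$ of level $s$ satisfies
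$$P_{V^\perp}\Theta_u=\sum_{j\ge s}P_{V^\perp}\big(H_u\odot(\mathbf 1_{B'_j(v)}-\mathbf 1_{B'_j(u)})\big).$$
Let $Y_j$ be the supremum of $|\langle g,P_{V^\perp}(H\odot\mathbf 1_{B'_j(u)})\rangle|$ over all $u$ and all $H$ that are constant on cells with $\|H\|_\infty\le3b$. These vectors have norm at most $6\varrho e^{-t_j}$. They lie in at most $\prod_{i\le j}|\mathcal B_i|\le e^{Ckt_j}$ subspaces of dimension at most $k+1$. Gaussian concentration gives $\mathbb EY_j\le C\varrho e^{-t_j}\sqrt{kt_j}$.

The expected maximum in Lemma 5 is therefore at most
$$o(1)+\sum_{s=1}^S\frac{64}{\gamma\varrho\eta_s^2}\sum_{j\ge s}\mathbb EY_j\le o(1)+C_\gamma\sqrt k\sum_{s\ge1}\sqrt{t_s}\,e^{-2\gamma t_s}=o(\sqrt k).$$
So $w_{\mathcal R}(\Theta_v)\le(1+o(1))\sqrt k\le w$. ∎

## B Appendix to Proof of Theorem 2

### B.1 Proof of Lemma 7

By (F1), $\operatorname{dist}^2(g,T^\circ)$ is distributed as $\chi^2_K$ for a random integer $K$ with $\mathbb EK\le\delta$. Scaling the Gaussian density gives
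$$\mathbb P(\chi_k^2\le\theta^2\delta)\ge(\theta/\sqrt2)^k\,\mathbb P(\chi^2_k\le2\delta).$$
Both factors on the right are nonincreasing in $k$, so they are nonnegatively correlated as functions of $K$. By the inequalities of Jensen and Markov, their means are at least $(\theta/\sqrt2)^\delta$ and $\frac12$. The product is at least $(\theta/3)^\delta$ because $\delta\ge1$. ∎

### B.2 Proof of Lemma 8

Let $K=\{y:\operatorname{dist}(y,T^\circ)\le e^{-t}\sqrt\delta\}$ and $p=\mu(K)^2$. Lemma 7 gives $\ln(1/p)\le D/2$. Define
$$L_y=\{u:(y+u)/\sqrt2\in K\text{ and }(y-u)/\sqrt2\in K\},\qquad f(y)=\mu(L_y).$$
The function $f$ is log-concave by (F4), and $\mathbb Ef(g)=p$.

Let $Q$ have density $f/p$ with respect to $\mu$, and let $z_0$ be its mean. Since $f\le1$,
$$0\le\mathrm{KL}(Q\|\mu)=\mathbb E_Q\ln f-\ln p\le D/2.$$
Thus $\|z_0\|^2\le D$ by (F3), and Jensen's inequality gives $\ln f(z_0)\ge\mathbb E_Q\ln f\ge\ln p$.

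Take $L=L_{z_0}$ and $z=P_{T^\circ}z_0$, so that $\|z\|\le\sqrt D$. The set $L$ is nonempty, convex and symmetric, so it contains $0$. This gives $\|z-z_0\|\le e^{-t}\sqrt{2\delta}$. For $u\in L$ it follows that
$$\operatorname{dist}(z\pm u,T^\circ)\le2e^{-t}\sqrt{2\delta}\le e^{-t}\sqrt D.$$
Take inner products with $\Delta\in T$. ∎

### B.3 Proof of Lemma 9

We first prove one step. Suppose the vectors of $Y$ have norm at most $\ell$, in place of $3$. We claim that $e^{C\delta}$ subspaces of dimension at most $20D$ approximate them to within $4\sqrt{\ell r}$.

Consider the polyhedron
$$K=\{u:|\langle u,y\rangle|\le r\sqrt\delta\text{ for all }y\in Y\}\supseteq L.$$
The nearest-point map $\pi$ onto $2K$ is Lipschitz and piecewise affine. At almost every $X$, its derivative $\pi'(X)$ is an orthogonal projection. Let $V(X)$ be the kernel of $\pi'(X)$.

Fix $y\in Y$. Put $v=\sqrt\delta\,y/\ell$ and $X=g+\theta v$, with $\theta$ uniform on $[0,1]$. Integrating over $\theta$,
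$$\mathbb E\operatorname{dist}^2(y,V(X))=\mathbb E\langle y,\pi'(X)y\rangle=\frac{\ell}{\sqrt\delta}\,\mathbb E\langle y,\pi(g+v)-\pi(g)\rangle\le4\ell r.$$

Put $e=X-\pi(X)$. Gaussian integration by parts gives $\mathbb E\dim V(X)=\mathbb E\langle g,e\rangle$. Let $u$ be the point of $K$ nearest to $g$. Since $2u\in2K$, we have $\langle2u-\pi(X),e\rangle\le0$. Substituting $\pi(X)=g+\theta v-e$ yields
$$\langle g,e\rangle\le(2\|g-u\|+\sqrt\delta)\|e\|-\|e\|^2\le2\|g-u\|^2+\delta/2.$$
By (F3), $\mathbb E\dim V(X)\le5D$.

By Markov's inequality, the conditions $\operatorname{dist}(y,V(X))\le4\sqrt{\ell r}$ and $\dim V(X)\le20D$ hold together with probability at least $\frac12$. The same is true for some fixed $\theta$. By (F2) with $\gamma=1$, they hold for $V(g)$ with probability at least $e^{-\delta}/4$. The law of $V(g)$ is the same for all $y\in Y$, so (F6) proves the claim.

To iterate, consider the vectors assigned to one subspace $V$. Replace each $y$ by $P_{V^\perp}y$, and replace $L$ by $L'=(K\cap V^\perp)+V$. The bound on inner products is preserved. Also $\mu(L')\ge\mu(K)$: the Gaussian measure of the section of $K$ above a point of $V$ is an even log-concave function of that point, so it is largest at $0$.

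Repeat the step $j$ times and add the subspaces. The error follows the recursion $\ell\mapsto4\sqrt{\ell r}$, starting at $3$. It ends at $16r\,(3/(16r))^{2^{-j}}\le32r$. ∎

## C Preliminaries

**(F1)** For a closed convex cone $T$, the variable $\|P_Tg\|^2=\operatorname{dist}^2(g,T^\circ)$ is a mixture of chi-square variables (McCoy and Tropp, 2014). Moreover $\mathbb E\|P_{T_x}g\|^2\le w_{\mathcal R}(x)^2+1$ (Amelunxen et al., 2014, Proposition 10.2).

**(F2)** For $0<\gamma\le1$, Hölder's inequality gives
$$\mathbb P(g+v\in A)\ge\mathbb P(g+v'\in A)^{1+\gamma}e^{-\|v-v'\|^2/\gamma}.$$
For $f\ge0$, a change of measure and Jensen's inequality give $\mathbb Ef(g+v)\le\ln\mathbb Ee^{f(g)}+\|v\|^2/2$.

**(F3)** Every probability measure $Q$ satisfies $W_2^2(Q,\mu)\le2\,\mathrm{KL}(Q\|\mu)$, where $W_2$ is the quadratic transport distance (Talagrand, 1996). Hence the mean of $Q$ has squared norm at most $2\,\mathrm{KL}(Q\|\mu)$, and $\mathbb E\operatorname{dist}^2(g,A)\le2\ln(1/\mu(A))$.

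**(F4)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(F5)** Let $W=\sup_h|\sum_iX_{i,h}|$, where the processes $(X_{i,h})_h$ are independent, separable and centered. Suppose $|X_{i,h}|\le b$ and $\sum_i\operatorname{Var}X_{i,h}\le\sigma^2$ for all $h$. Then $W\le C(\mathbb EW+\sigma\sqrt u+bu)$ with probability at least $1-e^{-u}$. This is Talagrand's inequality, in the form given by Massart (2000).

**(F6)** Suppose a random object serves each fixed member of a finite set $F$ with probability at least $p$. By a union bound, some $\lceil(1+\ln|F|)/p\rceil$ objects serve all of $F$. When $\ln|F|\le N^2$ and $\delta\ge\ln N$, this number is at most $e^{C\delta}/p$.

## References

- G. Alberti. On the structure of singular sets of convex functions. *Calc. Var. PDE*, 1994.
- D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
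- P. Bartlett, P. Long, R. Williamson. Fat-shattering and the learnability of real-valued functions. *J. Comput. Syst. Sci.*, 1996.
- E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- S. Fu, H. Xu, Q. Zhang, D. Tao. Restricted eigenvalues beyond Gaussian width: threshold occupancy under heavy tails. arXiv:2609.03504, 2026.
- S. Gunasekar, A. Banerjee, J. Ghosh. Unified view of matrix completion under general structural constraints. arXiv:1603.08708, 2016.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, 2000.
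- M. McCoy, J. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.*, 2014.
- U. Menne, M. Santilli. A geometric second-order-rectifiable stratification for closed subsets of Euclidean space. arXiv:1703.09561, 2017.
- M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.
- V. Milman, A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.*, 2000.
- S. Negahban, M. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR*, 2012.
- R. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields*, 2016.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
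- R. Vershynin. Estimation in high dimensions: a geometric perspective. In *Sampling Theory, a Renaissance*, 2015.
- J. Zhao. Small-ball marginals do not control restricted eigenvalues by Euclidean Gaussian width. arXiv:2609.11795, 2026.
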